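# A Short Proof of the $O(\log^2 n)$ Bound for Deterministic Pliable Index Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—In pliable index coding, a server holding $m$ messages broadcasts to $n$ clients, each of whom wants any one message that she is missing. Song and Fragouli showed that a binary linear code with $O(\log^2 n)$ transmissions can be constructed deterministically in time $O(nm^2\log n)$. We prove this by one counting argument, using a different algorithm whose deletion rule is known from the unique coverage problem. The code has length at most $1+(1+\ln n)\ln n$, and the proof uses no linear algebra, degree classes or probability. Separately, we show that the order $\log^2 n$ is optimal in the worst case for scalar linear codes over any fixed finite field.

## I. INTRODUCTION

In index coding [1], a server broadcasts to $n$ clients who each know some of its $m$ messages and ask for a particular other one. This can take $n$ transmissions. Brahma and Fragouli [2] introduced the pliable variant, in which a client accepts any message that is new to her, and showed by a random construction that polylogarithmically many transmissions suffice. Song and Fragouli [3, Theorem 1], [4] then proved that $O(\log^2 n)$ transmissions can be achieved deterministically in polynomial time. Their algorithm, BinGreedy, sorts the messages, groups them by effective degree, and builds a two-row code for each group. Its analysis rests on an algebraic decoding criterion.

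Two other routes to this theorem are available. Krishnan, Mathew and Kalyanasundaram [5] obtain a refinement of it through conflict-free colorings and a derandomized local lemma. One can also use algorithms from radio broadcasting that find sets meeting many given sets in exactly one element [6], [7]. The standard argument there groups the given sets by size and samples at a rate suited to each group (see also [8]). The sampling must then be derandomized.

The main contribution of this paper is a shorter proof. To choose a transmission, we start from the sum of all messages and repeatedly drop the message that the fewest clients would decode. We send the best sum seen along the way. Every client is counted once, when her last missing message is dropped, and this shows that the best sum serves a $1/(1+\ln n)$ fraction of the clients.

The deletion rule is not new. Cervenjak, Gan, Umboh and Wirth [9, Algorithm 1 and Theorem 4.1] use it for unique coverage, and prove a harmonic guarantee in terms of the number of sets (here, $m$). Our Lemma 1 is a variant of their result whose guarantee depends only on $n$, and we prove it in full. We are not aware of an earlier use of this rule in pliable index coding.

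We make one further contribution, which the short proof does not depend on. For scalar linear codes over any fixed finite field, we show that some instances need $\Omega(\log^2 n)$ transmissions. The best earlier bound we know of for these codes is $\Omega(\log n)$ [4].

## II. PROBLEM FORMULATION AND REPRESENTATION

The messages $b_1,\dots,b_m$ lie in a finite field $\mathbf F_q$. We write $[m]=\{1,\dots,m\}$. Client $i\in[n]$ is missing the messages indexed by a nonempty *requirement set* $R_i\subseteq[m]$, and knows all the others.

A *scalar linear code* of length $K$ is a $K\times m$ matrix $\boldsymbol A$, and the server broadcasts the $K$ entries of $\boldsymbol A\boldsymbol b$. Client $i$ is *satisfied* if she can then determine $b_j$ for some $j\in R_i$. The goal is a short code that satisfies everyone.

We represent a transmission by a set $T\subseteq[m]$, which stands for the sum $\sum_{j\in T}b_j$. If
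$$R_i\cap T=\{j\},$$
we say that $T$ *serves* client $i$, and that $i$ is a *private client* of $j$ in $T$. Such a client recovers $b_j$ by subtracting the other summands, all of which she knows.

We write $H_n=1+\frac12+\dots+\frac1n$, so that $H_n\le 1+\ln n$.

## III. DETERMINISTIC ALGORITHM

We first state the algorithm, then bound its length and running time, and finally compare it with the best linear codes.

### A. Algorithm description

Each round of Alg. 1 makes one transmission. Only clients in the set $\mathcal N$ of those not yet served are counted, and ties may be resolved in any way.

---

**Algorithm 1** Coding by deletion

1. Set $\mathcal N=[n]$.
2. Set $T_m=[m]$. For $k=m,\dots,1$, let $j_k\in T_k$ have the fewest private clients in $T_k$, and set $T_{k-1}=T_k\setminus\{j_k\}$.
3. Among $T_1,\dots,T_m$, take a set that serves the most clients. Transmit its sum and remove those clients from $\mathcal N$.
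4. If $\mathcal N\ne\emptyset$, return to Step 2.

---

For example, let $m=3$, with one client for each of the seven nonempty subsets of $[3]$. The first round may pass through $\{1,2,3\}$, $\{1,2\}$ and $\{1\}$, which serve 3, 4 and 4 clients. Sending $b_1+b_2$ leaves the clients with requirement sets $\{3\}$, $\{1,2\}$ and $\{1,2,3\}$. The next two rounds can serve these with $b_1+b_3$ and $b_1$.

### B. Algorithm performance

**Lemma 1.** *Each round of Alg. 1 serves at least $|\mathcal N|/H_n$ clients.*

*Proof.* Let $u\le n$ be the number of clients served in the round, and let $p_k$ be the number of private clients of $j_k$ in $T_k$.

The $k$ messages of $T_k$ have disjoint sets of private clients, each of size at least $p_k$. Since $T_k$ serves at most $u$ clients, we have $p_k\le u/k$. In particular, the integer $p_k$ is zero for $k>n$.

Every client $i\in\mathcal N$ is counted in exactly one $p_k$, namely when the last remaining element of $R_i$ is deleted. Therefore
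$$|\mathcal N|=\sum_{k=1}^m p_k\le\sum_{k=1}^n\frac uk=uH_n.\qquad\square$$

**Theorem 1.** *For every instance and every field, Alg. 1 deterministically constructs a code with coefficients in $\{0,1\}$ that satisfies all clients. The code has length at most $1+H_n\ln n=O(\log^2 n)$, and the running time is $O(nm^2\log n)$.*

*Proof.* By Lemma 1, at most $n(1-1/H_n)^K\le ne^{-K/H_n}$ clients remain after $K$ rounds. This is less than $1$ as soon as $K>H_n\ln n$.

Recounting the private clients from scratch after each deletion takes time $O(|\mathcal N|m^2)$ per round. Each client is removed once, so Lemma 1 shows that the values of $|\mathcal N|$ over all rounds sum to at most $nH_n$. $\square$

This completes the proof of the main result.

### C. Worst-case optimality among linear codes

A client of Alg. 1 decodes from a single transmission, whereas a general linear code lets her combine many. In the worst case, this freedom saves at most a constant factor.

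**Theorem 2.** *Fix a finite field $\mathbf F_q$. For all sufficiently large $n$, there is an instance with at most $n$ clients and at most $n$ messages for which every scalar linear code over $\mathbf F_q$ that satisfies all clients has length greater than $\lfloor(\ln n)/12\rfloor^2$.*

Appendix A contains the proof. It shows that any fixed short code fails a suitably random client with inverse-polynomial probability, and then takes a union bound over codes.

## IV. DISCUSSION

The argument works because a deletion loses only clients whom the current sum serves, and it loses at most a $1/k$ share of them. All clients are lost by the end, so one of the sums must have served many. This one inequality replaces the sorting, grouping, decoding criterion and case analysis of [3]. It also improves the constant: the argument of [3] gives about $2\log_2 n\cdot\log_{3/2}n\approx7.1\ln^2 n$ transmissions, against $(1+o(1))\ln^2 n$ here.

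*Unique coverage:* The procedure of [9] tests whether the current $k$ sets uniquely cover a $1/H_k$ fraction of their union. If they do not, it deletes the set that contributes least and recurses. Iterating it gives length $O(\log m\log n)$, and first reducing to $m\le n$, as in [4, Section II], would give $O(\log^2 n)$. Lemma 1 needs neither the threshold test nor the reduction, because it sums along the whole chain and the terms with $k>n$ vanish.

*The original algorithm:* Theorem 1 of [3] is phrased for BinGreedy. Our Theorem 1 gives the same guarantees on length, field and running time for Alg. 1. To cover the literal statement as well, Appendix B gives a condensed version of the analysis in [3].

## V. CONCLUSION

One counting argument yields pliable index codes of length $O(\log^2 n)$ in deterministic polynomial time. This order is optimal in the worst case for scalar linear codes over a fixed finite field. Our lower bound does not address vector or nonlinear codes.

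## APPENDIX A
## PROOF OF THE THEOREM ABOUT WORST-CASE OPTIMALITY

The plan of drawing random sets of many different sizes and taking a union bound comes from the radio broadcast lower bound of Alon, Bar-Noy, Linial and Peleg [10]. In our terms, their bound concerns decoding from a single transmission. Tracking the rank of a growing random sample is familiar from matroid sampling [11].

Let $L\ge1$ be an integer, and put
$$K=L^2,\qquad M=4L^3,\qquad m=2^LM.$$
Note that $m\le e^{10L}$. Given a $K\times m$ matrix $\boldsymbol A$, let $\rho(X)$ be the rank of the columns indexed by $X\subseteq[m]$.

Call a nonempty set $R\subseteq[m]$ *blocked* if each of its columns lies in the span of its other columns. A client with a blocked requirement set $R$ is not satisfied. Indeed, for each $j\in R$ there is a vector $\boldsymbol z$ supported on $R$ with $z_j\neq0$ and $\boldsymbol A\boldsymbol z=0$, and she cannot distinguish $\boldsymbol b$ from $\boldsymbol b+\boldsymbol z$.

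**Lemma 2.** *For every $K\times m$ matrix, a uniformly random ordering of $[m]$ has a blocked prefix with probability at least $e^{-10L}$.*

*Proof.* Choose $W\subseteq[m]$ to minimize
$$w(W)=(m-|W|+M)\,2^{\rho(W)/L}.$$
Since $w([m])\le m<w(\emptyset)$, the set $W$ is nonempty. If $\rho(W)=0$, the matrix has a zero column. This column comes first with probability $1/m\ge e^{-10L}$, and then forms a blocked prefix. So assume $\rho(W)\ge1$.

Put $D=m-|W|+M$. If $G\subseteq W$ has rank $\rho(W)-c$ with $c\ge1$, then $w(G)\ge w(W)$ gives
$$|W\setminus G|\ \ge\ D(2^{c/L}-1)\ \ge\ \frac{M\ln2}{L}\ \ge\ 2K.\tag{1}$$

Reveal the ordering one index at a time, and declare failure if an index outside $W$ appears. We proceed in two stages, each with a reserved set $B$ of indices already revealed. In the first stage, $B=\emptyset$. In the second, $B$ indexes a basis for the columns of $W$, chosen among the indices revealed in the first stage. In both cases $|B|\le K$.

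At any moment before failure, let $G$ consist of the indices in $W$ whose columns are spanned by the revealed columns outside $B$. Put $c=\rho(W)-\rho(G)$. The stage ends when $c=0$.

While $c\ge1$, call the indices in $W\setminus(G\cup B)$ *useful*. None of them has been revealed, and by (1) there are at least $\frac D2(2^{c/L}-1)$ of them. Revealing a useful index lowers $c$ by one, while revealing an index of $G$ leaves $G$ unchanged. At most $D$ indices lie outside $W$. Hence, given the history, a useful index appears before failure with probability at least
$$\frac{2^{c/L}-1}{2^{c/L}+1}\ \ge\ (1-2^{-c/L})^2.$$

It follows that both stages finish with probability at least $P^4$, where $P=\prod_{c\ge1}(1-2^{-c/L})$. Expanding the logarithms and summing over $c$ gives
$$-\ln P=\sum_{r\ge1}\frac1{r(2^{r/L}-1)}\le\frac L{\ln2}\sum_{r\ge1}\frac1{r^2}<\frac{5L}2.$$
Thus $P^4\ge e^{-10L}$.

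When both stages finish, the revealed prefix $R$ is a nonempty subset of $W$, and each of $B$ and $R\setminus B$ spans all the columns of $W$. Every column in either part is therefore spanned by the other part, so $R$ is blocked. $\square$

*Proof of Theorem 2.* Take $L=\lfloor(\ln n)/12\rfloor$, so that $m\le n$. Choose $R_1,\dots,R_n$ independently, each as a prefix of a uniformly random ordering of $[m]$, with an independent length uniform in $[m]$.

For a fixed matrix, Lemma 2 shows that each $R_i$ is blocked with probability at least $e^{-10L}/m$. The probability that some $K\times m$ matrix over $\mathbf F_q$ satisfies all clients is therefore at most
$$q^{Km}\exp\!\left(-\frac{ne^{-10L}}m\right)\le\exp\!\left(Km\ln q-\frac{e^{2L}}m\right).$$
This is less than $1$ for large $L$, because $Km^2=16L^84^L$ and $4<e^2$. So some instance admits no scalar linear code of length $K$. It admits no shorter one either, since a shorter code can be padded with zero rows. $\square$

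## APPENDIX B
## THE BOUND FOR BINGREEDY

The argument below is that of [3], with its six cases merged. It is not used elsewhere in this paper.

Call an unsatisfied client $i$ a *neighbor* of message $j$ if $j\in R_i$. A round of BinGreedy orders the messages by always choosing one with the most neighbors that no earlier message has. These new neighbors are the *effective clients* of the message $j$, and we denote their number by $d_j$. The messages with $d/2<d_j\le d$ form a group, for $d=n,n/2,n/4,\dots$. There are at most $1+\log_2 n$ nonempty groups.

Each group gets two transmissions and maintains a set $SAT$, initially empty. Its messages are visited in order. Each receives the nonzero column in $\mathbf F_2^2$ that keeps the most clients of $SAT$ able to decode. The other clients leave $SAT$, and the effective clients of the message join it. Here a client can decode exactly when one of her columns so far lies outside the span of her others.

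When the first message of a group was chosen, all effective clients of the group were still new. So each message $j$ of the group has at most $d$ neighbors among them, and hence has $t\le d-d_j<d_j$ neighbors in $SAT$ when it is visited.

Each of these $t$ clients has a column $\alpha$ outside the span of her other columns. Those other columns, if any, all equal one nonzero vector $\beta\ne\alpha$, and another copy of $\beta$ keeps her able to decode. One of the three possible columns therefore keeps at least $t/3$ of these clients, and $|SAT|$ grows by at least $d_j-2t/3\ge d_j/3$.

The numbers $d_j$ sum to the number of unsatisfied clients. Thus each round satisfies at least a third of them with $O(\log n)$ transmissions, and $O(\log n)$ rounds suffice. $\square$
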